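\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]

\def\EB{{\mathbb E}}
\def\PB{{\mathbb P}}
\def\RB{{\mathbb R}}
\def\NM{{\mathcal N}}
\def\MM{{\mathcal M}}
\def\DM{{\mathcal D}}
\def\B{{\bf B}}
\def\bx{\bar{x}}
\def\by{\bar{y}}
\def\hx{\widehat{x}}
\def\hG{\widehat{G}}
\def\hS{\widehat{S}}
\def\eps{\varepsilon}
\def\beps{\bar{\varepsilon}}
\def\KL{\mathrm{KL}}
\def\Var{\mathrm{Var}}
\def\dto{\overset{d}{\longrightarrow}}
\newcommand{\Ltwo}[1]{\|#1\|_{L_2}}

\title{Statistical Estimation and Inference via Local SGD\\ with the Fewest Communication Rounds}
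\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local SGD lets heterogeneous clients train a common model while communicating only occasionally. With $n$ samples per client, the functional central limit theorem of Li, Liang, Chang and Zhang for its averaged iterates needs $T\gg n^{3/4}$ communication rounds, and it gives the Cram\'er--Rao covariance only when $T=n^{1-o(1)}$. This paper determines how many rounds are actually required. We leave the algorithm unchanged, choose its schedule, and correct its path by interpolation. For a Lipschitz Hessian and nondegenerate noise with two moments, the corrected path obeys a {\it functional central limit theorem} with the Cram\'er--Rao covariance under every budget $T\gg n^{1/4}$. If the global gradient is smooth of order $s$ at the optimum, $T\gg n^{1/(2s)}$ is enough. These conditions are also necessary: otherwise, for any prescribed schedule with bounded step sizes, every estimator computed from the run is inefficient on some fixed problem. We also extend the earlier theorem to weighted averages under weaker hypotheses, and show that the exact threshold for averages is $T\gg n^{1/2}$. Both {\it plug-in} and {\it random scaling} inference remain valid at the minimal budget, online and without Hessian evaluations.
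\end{abstract}

\section{Introduction}

In \textit{federated learning}, a server fits one model to data that stay with $K$ \textit{clients} \citep{mcmahan}. Client $k$ draws samples from its own distribution $\DM_k$, and the target is the minimizer $x^*\in\RB^d$ of
\begin{equation}\label{eq:loss}
f(x)=\sum_{k=1}^Kp_kf_k(x),\qquad f_k(x)=\EB_{\xi\sim\DM_k}f_k(x;\xi),
\end{equation}
where the weights $p_k>0$ sum to one. The standard method for this problem is \textit{Local SGD} \citep{stich}, stated in Algorithm~\ref{alg:local}. Its main cost is the number $T$ of communication rounds, which one would like to keep far below the number $n$ of samples per client.

\begin{algorithm}[tb]
\caption{Local SGD}\label{alg:local}
\begin{algorithmic}
\STATE {\bfseries Input:} initial point $\bx_0$, round lengths $E_m\ge1$, step sizes $\eta_m>0$. Put $t_m=\sum_{i<m}E_i$.
\FOR{round $m=0$ {\bfseries to} $T-1$}
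\STATE Client $k$ starts at $x^k_{t_m}=\bx_{t_m}$ and runs $x^k_{t+1}=x^k_t-\eta_m\nabla f_k(x^k_t;\xi^k_t)$ for $t_m\le t<t_{m+1}$.
\STATE The server sets $\bx_{t_{m+1}}$ to the $p_k$-weighted mean of the $K$ end points.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\citet{li2021} initiated statistical inference with this algorithm. They proved a functional central limit theorem (FCLT) for the uniform average of the synchronized iterates. Its asymptotic covariance is $\nu\Sigma$, where $\Sigma$ is the Cram\'er--Rao covariance and $\nu\ge1$ depends on the round lengths. As we check in Section~\ref{sec:local}, their hypotheses force $T\gg n^{3/4}$, and $\nu=1$ forces $T=n^{1-o(1)}$.

This leaves three questions:
(i) how few rounds allow an average of the iterates to be efficient;
(ii) how few rounds allow \emph{any} estimator built from the run to be efficient;
(iii) whether confidence intervals are still available with so little communication.

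For the first question, we prove an FCLT for general weighted averages that contains the one of \citet{li2021}. It needs only two moments, and its bias condition is necessary as well as sufficient. Weighting each round by its length removes the factor $\nu$. Efficient averaging is possible exactly when $T/n^{1/2}\to\infty$.

Our main result answers the second question. Under the smoothness assumed by \citet{li2021} and with nondegenerate noise,
\[
\text{efficient estimation from a run of Local SGD is possible}\quad\Longleftrightarrow\quad T/n^{1/4}\to\infty .
\]
When $\nabla f$ has a Taylor expansion at $x^*$ with remainder of order $s$, the exponent becomes $1/(2s)$. No logarithmic factor separates the two directions. The reason for the threshold is as follows. Heterogeneity keeps the iterates about $1/T$ away from $x^*$. The gradient can be extrapolated across this gap with error $T^{-s}$, and efficiency requires this error to be $o(n^{-1/2})$. Our estimator performs the extrapolation from the synchronized iterates alone, using the gradient noise to generate interpolation nodes. Our lower bound applies even to estimators that see every stochastic gradient.

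For the third question, we show that the corrected path satisfies an FCLT and also yields a consistent estimate of $\Sigma$. Hence both inference methods of \citet{li2021} carry over, and the clients send nothing beyond what Algorithm~\ref{alg:local} prescribes.

Section~\ref{sec:problem} sets up the problem and discusses earlier work. Section~\ref{sec:estimation} gives the estimators, their limit laws and the lower bounds. Section~\ref{sec:inference} contains the FCLT and the two inference methods, and Section~\ref{sec:conclusion} lists open problems. The proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

Throughout, $d$ and $K$ are fixed. Define
\[
G=\nabla^2f(x^*),\qquad \eps_t=\sum_{k=1}^Kp_k\nabla f_k(x^*;\xi^k_t),\qquad S=\EB\,\eps_t\eps_t^\top,\qquad \Sigma=G^{-1}SG^{-1}.
\]
An estimator $\hx_n$ that uses at most $n$ samples per client is \textit{efficient} on a given problem if $\sqrt n(\hx_n-x^*)\dto\NM(0,\Sigma)$. This is the limit law of averaged SGD with communication after every step \citep{ruppert,polyak}. We write $\Ltwo{X}=(\EB\|X\|^2)^{1/2}$, and $a\gg b$ for $a/b\to\infty$. Constants $C$ may depend on the problem and the schedule, but not on the running indices.

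\subsection{Local SGD}\label{sec:local}

We call $\{(E_m,\eta_m)\}$ the \textit{schedule} and $\gamma_m=E_m\eta_m$ the \textit{effective step size}. As in \citet{li2021}, the schedule is prescribed in advance. The initial point is deterministic. From two consecutive iterates the server obtains the mean gradient of a round,
\begin{equation}\label{eq:v}
v_m:=\frac{\bx_{t_m}-\bx_{t_{m+1}}}{\gamma_m}=\frac1{E_m}\sum_{t=t_m}^{t_{m+1}-1}\sum_{k=1}^Kp_k\nabla f_k(x^k_t;\xi^k_t).
\end{equation}

For comparison we recall the schedule conditions of \citet[Assumptions 3.3 and 3.4]{li2021}. The $\gamma_m$ are non-increasing and square summable, with $\sum_m\gamma_m=\infty$ and $\gamma_m-\gamma_{m+1}=o(\gamma_m^2)$. The $E_m$ are bounded or non-decreasing and satisfy a condition on their $(1+\delta)$-th powers. Finally,
\begin{equation}\label{eq:old}
\frac{t_T}{T^2}\sum_{m<T}\frac1{E_m}\to\nu,\qquad \frac{\sqrt{t_T}}{T}\sum_{m\le T}\gamma_m\to0,\qquad \frac{\sqrt{t_T}}{T\sqrt{\gamma_T}}\to0 .
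\end{equation}
The second limit gives $\gamma_T=o(t_T^{-1/2})$, and the third then gives $T\gg t_T^{3/4}$. So although that paper lists $E_m\asymp m^\beta$ for all $\beta<1$, its hypotheses cover only $\beta<1/3$. Moreover, the first expression in \eqref{eq:old} equals
\[
1+\frac1{2T^2}\sum_{i,j<T}\Big(\sqrt{E_i/E_j}-\sqrt{E_j/E_i}\Big)^2 .
\]
For non-decreasing $E_m$, taking $T=3m$ shows that $\nu=1$ implies $E_{2m}/E_m\to1$. Hence $\nu=1$ requires $E_m=m^{o(1)}$, that is, $T=t_T^{1-o(1)}$.

\subsection{Related Work}

Most analyses of Local SGD concern rates of convergence. With heterogeneous clients, roughly $\sqrt n$ rounds give a mean squared error of order $1/n$ \citep{khaled,woodworth,qin}, and identical clients need far fewer \citep{spiridonoff}. \citet{woodworth} and \citet{glasgow} proved lower bounds for the output of the algorithm, which do not restrict other estimators computed from the same run. \citet{mangold} expanded the stationary bias for constant step sizes and cancelled its leading term by Richardson--Romberg extrapolation. The heterogeneity bias that remains is quadratic in the effective step size, which is consistent with our exponent $1/4$. Their method combines two runs and uses third derivatives of every $f_k$. Ours uses one run, higher smoothness of $f$ at one point, and no bias expansion. Other protocols can need far fewer rounds than Local SGD, for example those with surrogate losses \citep{jordan}, control variates \citep{scaffold} or batched server updates \citep{zhu}. Our lower bound shows that no post-processing of Algorithm~\ref{alg:local} achieves this.

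On the inference side, \citet{gu} treated decentralized networks and proposed a one-step estimator that admits more clients. \citet{bonnerjee} gave Berry--Esseen and time-uniform Gaussian approximations for a constant number of local steps. \citet{levin} allowed increasing round lengths for the last iterate of linear stochastic approximation. \citet{moayedikia} used a one-step correction with sampled Hessians to remove a compression bias, with one gradient per round. To our knowledge, no earlier work proves an efficient limit law for heterogeneous Local SGD with $o(\sqrt n)$ rounds, or a lower bound on its rounds that holds for all estimators.

Several of our ingredients are known. Averaging with growing mini-batches was studied by \citet{godichon}, and general weights for SGD by \citet{wei}. The plug-in method is due to \citet{chen}, and random scaling to \citet{kiefer} and \citet{lee}. Our correction is a higher-order form of Le Cam's one-step estimator \citep[Section 5.7]{vaart}. Estimating derivatives from nearby evaluations goes back to the secant method \citep{wolfe} and to \citet{venter}. The lower bound uses two-point testing with bump functions \citep{tsybakov}, superposed over sparse scales as in individual lower bounds for regression \citep{antos}.

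\section{Statistical Estimation in Federated Learning}\label{sec:estimation}

We first state the conditions on the problem. We then treat averages, the corrected estimator and the lower bounds, in that order.

\begin{asmp}[Regularity of order $s$]\label{asmp:f}
The global objective $f$ is $\mu$-strongly convex. For every $k$, $x$ and $y$, we have $\EB\nabla f_k(x;\xi)=\nabla f_k(x)$ and
\[
\Ltwo{\nabla f_k(x;\xi)-\nabla f_k(y;\xi)}\le L\|x-y\|.
\]
For an integer $s\ge2$, there is a polynomial map $Q:\RB^d\to\RB^d$ of degree at most $s-1$ such that, for $x$ near $x^*$,
\begin{equation}\label{eq:taylor}
\|\nabla f(x)-Q(x)\|\le L'\|x-x^*\|^s.
\end{equation}
\end{asmp}

Here $Q(x^*)=0$, and $G=\nabla Q(x^*)$ is symmetric with $G\succeq\mu I$. Since $\nabla f$ is Lipschitz, \eqref{eq:taylor} holds on all of $\RB^d$ after enlarging $L'$. Every order $s$ implies order $2$. The case $s=2$ follows from Assumption 3.1 of \citet{li2021}, who also require each $f_k$ to be strongly convex.

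\begin{asmp}[Square integrable noise]\label{asmp:noise}
The vectors $(\xi^1_t,\dots,\xi^K_t)$, $t\ge0$, are i.i.d., and $\EB\|\nabla f_k(x^*;\xi^k_t)\|^2<\infty$ for every $k$.
\end{asmp}

We need neither a $(2+\delta)$-th moment nor independence across clients.

\paragraph{Weighted averages.}
For deterministic weights $w_m>0$, put
\begin{equation}\label{eq:weights}
W_T=\sum_{m<T}w_m,\qquad V_T=\sum_{m<T}\frac{w_m^2}{E_m},\qquad \by_T=\frac1{W_T}\sum_{m<T}w_m\bx_{t_{m+1}},\qquad \nu_T=\frac{t_TV_T}{W_T^2}.
\end{equation}
By the Cauchy--Schwarz inequality $\nu_T\ge1$, with equality for $w_m=E_m$.

\begin{asmp}[Slowly varying schedule]\label{asmp:slow}
We have $\gamma_m\to0$ and $V_m\to\infty$. With $a_m=w_m/\gamma_m$, both $a_m/a_{m-1}$ and $V_{m+1}/V_m$ equal $1+o(\gamma_m)$.
\end{asmp}

\begin{asmp}[Negligible bias]\label{asmp:bias}
$\sum_{m<T}w_m\gamma_m=o(\sqrt{V_T})$.
\end{asmp}

The next proposition gives schedules that meet both conditions. A \textit{budget} is any function $R:\mathbb N\to[1,\infty)$. An infinite schedule \textit{respects} $R$ if, for all large $n$, it completes at most $R(n)$ rounds in its first $n$ iterations.

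\begin{prop}\label{prop:schedules}
Assumptions~\ref{asmp:slow} and~\ref{asmp:bias} hold in each of the following cases.
\begin{enumerate}
\item[(i)] $w_m\equiv1$, and the schedule satisfies the conditions of \citet{li2021}.
\item[(ii)] $E_m=\lceil(m+1)^\beta\rceil$ with $0\le\beta<1$, and either $w_m\equiv1$ and $\gamma_m=(m+1)^{-\alpha}$, or $w_m=E_m$ and $\eta_m=(m+1)^{-\alpha-\beta}$. Here $(1+\beta)/2<\alpha<1$.
\item[(iii)] $w_m=E_m$, for a suitable schedule that respects any given budget $R(n)\gg\sqrt n$. This schedule has bounded step sizes and satisfies $t_{T+1}/t_T\to1$.
\end{enumerate}
\end{prop}

\begin{thm}[Asymptotic normality of averages]\label{thm:avg}
Under Assumptions~\ref{asmp:f}--\ref{asmp:bias},
\[
\sqrt{t_T/\nu_T}\,(\by_T-x^*)\dto\NM(0,\Sigma).
\]
Conversely, let Assumption~\ref{asmp:slow} hold with $E_m\ge2$ for all large $m$. If Assumption~\ref{asmp:bias} fails, this convergence fails on a quadratic problem with two clients and Gaussian noise.
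\end{thm}

With $w_m\equiv1$ we recover the limit law of \citet{li2021} and extend it to all $\beta<1$. With $w_m=E_m$ the variance inflation disappears, so it is caused by the uniform weights and not by infrequent communication.

\paragraph{The corrected estimator.}
To go below $\sqrt n$ rounds we use two observations. A long round with a tiny step size barely moves, so its $v_m$ is an accurate measurement of $\nabla f$ at the current point. A short round with a larger step size moves in a nearly Gaussian direction. Together they let the server measure $\nabla f$ at points in general position around $x^*$.

Fix integers $\kappa_j\to\infty$ with $\kappa_1=1$ and $\kappa_j\le\kappa_{j+1}\le\kappa_j+1$. They may grow arbitrarily slowly. Let $N_j=2^j$, and let $q=\binom{d+s-1}{d}$ be the dimension of the space of polynomials of degree at most $s-1$ in $d$ variables. Algorithm~\ref{alg:cycle} specifies one infinite schedule for Algorithm~\ref{alg:local}. It depends only on $d$, $s$ and $\{\kappa_j\}$.

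\begin{algorithm}[tb]
\caption{A Cyclic Schedule for Local SGD}\label{alg:cycle}
\begin{algorithmic}
\FOR{cycle $j=1,2,\dots$, with $N=N_j$ and $\kappa=\kappa_j$}
\STATE {\bfseries Approach:} run $\kappa^2N$ rounds with $E=\kappa N$, $\eta=(\kappa N)^{-2}$. Call the resulting iterate $X_j$.
\STATE {\bfseries Measure:} run $N$ rounds with $E=N^{2s-1}$, $\eta=N^{-4s}$. Call their index set $\MM_j$.
\FOR{$i=1$ {\bfseries to} $q$}
\STATE {\bfseries Kick:} run one round with $E=\kappa$, $\eta=1/(N\sqrt\kappa)$. Call the resulting iterate $y_{j,i}$.
\STATE {\bfseries Read:} run one round with $E=\lceil N^{2s}/\kappa\rceil$, $\eta=N^{-4s}$. Call its mean gradient $\widehat v_{j,i}$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

After $T$ rounds, let $J$ be the last completed cycle. Let $P$ be the polynomial map of degree at most $s-1$ with $P(y_{J,i})=\widehat v_{J,i}$ for $i=1,\dots,q$, and put $\hG_T=\nabla P(X_J)$. If the nodes do not determine $P$, or if this matrix is singular, take $P=0$ and $\hG_T=I$. Starting from $X_J$, apply the map $y\mapsto y-\hG_T^{-1}P(y)$ exactly $s$ times, and call the result $\widetilde x$. The \textit{corrected path} is
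\begin{equation}\label{eq:z}
z_m=\widetilde x-\hG_T^{-1}\big(v_m-P(X_j)\big),\qquad m\in\MM_j,\quad m<T.
\end{equation}
Give weight $w_m=E_m$ to the rounds in $\bigcup_j\MM_j$ and weight $0$ to all others. Our estimator is
\[
\hx_T=\frac1{W_T}\sum_{m<T}w_mz_m .
\]
For $s=2$, \eqref{eq:z} reduces to the secant step $z_m=X_j-\hG_T^{-1}v_m$. In general the server needs only the latest interpolant and running weighted sums of $v_m$ and of the $q$ monomials in $X_j$. The estimator is therefore online.

\begin{thm}[Efficiency with few rounds]\label{thm:main}
Let Assumptions~\ref{asmp:f} and~\ref{asmp:noise} hold and let $S\succ0$. Under the schedule of Algorithm~\ref{alg:cycle},
\[
\sqrt{t_T}\,(\hx_T-x^*)\dto\NM(0,\Sigma),\qquad T=O\big(\kappa_J^2\,t_T^{1/(2s)}\big),\qquad t_{T+1}/t_T\to1.
\]
For every budget $R(n)\gg n^{1/(2s)}$, the sequence $\{\kappa_j\}$ can be chosen so that the schedule respects $R$.
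\end{thm}

For $s=2$, the only hypothesis not implied by those of the FCLT of \citet{li2021} is $S\succ0$, which their pivotal statistic needs as well. If $f$ is infinitely differentiable near $x^*$, then $n^{\delta}$ rounds suffice for every $\delta>0$.

\paragraph{Lower bounds.}
We now let the schedule depend on the sample size. A \textit{design} assigns to each $n$ a deterministic schedule with $T_n\ge1$ rounds and at most $n$ iterations. The initial point is common to all $n$, and the step sizes are uniformly bounded. An \textit{estimator} is any measurable, possibly randomized, function of the \textit{transcript}, which is the list of all stochastic gradients evaluated in the run. The transcript determines all local and synchronized iterates.

\begin{thm}[Lower bounds]\label{thm:lower}
Fix $d\ge1$, $K\ge2$, $s\ge2$ and a design. The following hold with problems that have strongly convex $f_k$ whose derivatives of orders $1,\dots,s$ are Lipschitz, additive Gaussian noise, and $S\succ0$.
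\begin{enumerate}
\item[(i)] If $\liminf_nT_n/n^{1/(2s)}<\infty$, then every estimator is inefficient on some problem that does not depend on $n$.
\item[(ii)] There is $c>0$ such that, for all large $n$, every estimator satisfies
\[
\PB\Big(\|\hx_n-x^*\|\ge c\,(nT_n)^{-s/(2s+1)}\Big)\ge0.3
\]
on one of two problems whose regularity constants do not depend on $n$.
\item[(iii)] If $\liminf_nT_n/\sqrt n<\infty$, there is a quadratic problem on which no convex combination of $\bx_{t_0},\dots,\bx_{t_{T_n}}$ with deterministic weights is efficient.
\end{enumerate}
\end{thm}

By (ii), when $T_n=o(n^{1/(2s)})$ even the rate $n^{-1/2}$ is lost in the worst case. Combining (i) and (iii) with Proposition~\ref{prop:schedules} and Theorems~\ref{thm:avg} and~\ref{thm:main} gives the exact thresholds, summarized in Table~\ref{table:1}.

\begin{cor}\label{cor:threshold}
Fix $d\ge1$, $K\ge2$, $s\ge2$ and a budget $R$. The following are equivalent:
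\begin{enumerate}
\item[(a)] some design with $T_n\le R(n)$ for all large $n$ admits an estimator that is efficient on every problem satisfying Assumptions~\ref{asmp:f} and~\ref{asmp:noise} with $S\succ0$;
\item[(b)] $R(n)/n^{1/(2s)}\to\infty$.
\end{enumerate}
For deterministic convex combinations of the synchronized iterates, the same equivalence holds with $R(n)/\sqrt n\to\infty$ in (b), whatever the value of $s$.
\end{cor}

\begin{table}[t]
\caption{Variance inflation $\nu$ and number of rounds $T$ for $n$ samples per client.}\label{table:1}
\centering\small
\begin{tabular}{lllll}
\toprule
Estimator & Source & $\nu$ & Rounds & Optimal among\\
\midrule
Uniform average & \citet{li2021} & $1$ & $n^{1-o(1)}$ & \\
Uniform average & \citet{li2021} & $(1-\beta^2)^{-1}$ & $n^{1/(1+\beta)}$, $\beta<1/3$ & \\
Uniform average & Theorem~\ref{thm:avg} & $(1-\beta^2)^{-1}$ & $n^{1/(1+\beta)}$, $\beta<1$ & \\
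Weighted average & Theorem~\ref{thm:avg} & $1$ & any $T\gg n^{1/2}$ & averages\\
Corrected, $s=2$ & Theorem~\ref{thm:main} & $1$ & any $T\gg n^{1/4}$ & all estimators\\
Corrected, any $s$ & Theorem~\ref{thm:main} & $1$ & any $T\gg n^{1/(2s)}$ & all estimators\\
\bottomrule
\end{tabular}
\end{table}

\section{Statistical Inference in Federated Learning}\label{sec:inference}

We give two ways to build confidence intervals. Each uses only the synchronized iterates, so inference costs no additional communication.

\subsection{The Plug-in Method}

The interpolant already supplies the estimate $\hG_T$ of $G$. To estimate $S$ we use the measurement rounds of the last completed cycle:
\[
\hS_T=\frac1{N_J}\sum_{m\in\MM_J}E_m(v_m-\bar v)(v_m-\bar v)^\top,\qquad \bar v=\frac1{N_J}\sum_{m\in\MM_J}v_m .
\]

\begin{thm}\label{thm:plugin}
Under the assumptions of Theorem~\ref{thm:main}, $\hG_T\to G$ and $\hS_T\to S$ in probability.
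\end{thm}

Slutsky's theorem now gives intervals of the efficient length.

\begin{cor}
Let $\widehat\sigma_{T,i}^2=(\hG_T^{-1}\hS_T\hG_T^{-\top})_{ii}$, and let $\Phi$ be the standard normal distribution function. Under the assumptions of Theorem~\ref{thm:main}, the interval $\hx_{T,i}\pm\Phi^{-1}(1-\alpha/2)\,\widehat\sigma_{T,i}/\sqrt{t_T}$ covers $x^*_i$ with probability tending to $1-\alpha$.
\end{cor}

Unlike the plug-in method of \citet{li2021}, this one does not ask the clients to compute or transmit Hessians.

\subsection{Random Scaling}

Random scaling needs the limit of the whole partial-sum process. With $V_h$ as in \eqref{eq:weights}, define
\[
h(r,T)=\max\{0\le h\le T: V_h\le rV_T\},\qquad r\in[0,1].
\]

\begin{thm}[Functional CLT]\label{thm:fclt}
Let Assumptions~\ref{asmp:f} and~\ref{asmp:noise} hold, and suppose that either
\begin{enumerate}
\item[(a)] Assumptions~\ref{asmp:slow} and~\ref{asmp:bias} hold and $z_m=\bx_{t_{m+1}}$; or
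\item[(b)] $S\succ0$, the schedule is that of Algorithm~\ref{alg:cycle}, and $z_m$, $w_m$ are the corrected path \eqref{eq:z} and its weights.
\end{enumerate}
Then, in the Skorokhod space $D([0,1],\RB^d)$,
\[
\phi_T(r):=\frac1{\sqrt{V_T}}\sum_{m<h(r,T)}w_m(z_m-x^*)\ \Rightarrow\ G^{-1}S^{1/2}\B_d(r),
\]
where $\B_d$ is a standard Brownian motion in $\RB^d$. In case (b), $V_T=W_T\sim t_T$.
\end{thm}

Taking $r=1$ gives the limit laws of Theorems~\ref{thm:avg} and~\ref{thm:main}. Case (a) with $w_m\equiv1$ contains Theorem 4.2 of \citet{li2021}, by Proposition~\ref{prop:schedules}(i) and $V_T\sim\nu T^2/t_T$. Their time scale starts its sums at $m=1$. This changes each $V_h$ by at most one and does not affect the limit.

In case (b), and in case (a) with $w_m=E_m$, we have $V_h=W_h$. Put
\[
C_h=\sum_{m<h}w_m(z_m-\bar z_T),\qquad \bar z_T=\frac1{W_T}\sum_{m<T}w_mz_m,\qquad \Pi_T=\frac1{W_T^3}\sum_{h=1}^Tw_{h-1}C_hC_h^\top .
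\]
Then $C_h/\sqrt{W_T}=\phi_T(r_h)-r_h\phi_T(1)$ for $r_h=W_h/W_T$, and $W_T\Pi_T$ is a Riemann sum with vanishing mesh. The continuous mapping theorem yields a pivot.

\begin{cor}
In these two cases, if $S\succ0$, then with $\B_d^\circ(r)=\B_d(r)-r\B_d(1)$,
\[
(\bar z_T-x^*)^\top\Pi_T^{-1}(\bar z_T-x^*)\dto\B_d(1)^\top\Big[\int_0^1\B_d^\circ(r)\B_d^\circ(r)^\top dr\Big]^{-1}\B_d(1).
\]
Likewise, $(\bar z_{T,i}-x_i^*)/\sqrt{\Pi_{T,ii}}$ converges in law to $\B_1(1)/(\int_0^1\B_1^\circ(r)^2dr)^{1/2}$.
\end{cor}

These are the limit laws of \citet{kiefer}. One table of critical values thus serves all schedules, whereas uniform weights need a separate table for each growth exponent of $E_m$.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have determined the communication needed for efficient inference with Local SGD on heterogeneous clients. Averages need $T\gg n^{1/2}$ rounds, and general estimators need $T\gg n^{1/(2s)}$. An FCLT with the Cram\'er--Rao covariance holds all the way down to each threshold.

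Some questions remain. Our lower bounds concern prescribed schedules, and step sizes chosen from the data might do better. The corrected estimator relies on $S\succ0$ to explore all directions, and we do not treat singular $S$ below $\sqrt n$ rounds. Finally, the results are asymptotic with $d$ and $K$ fixed. We have not studied finite-sample performance, and Algorithm~\ref{alg:cycle} was designed to attain the threshold, not to have good constants.

\appendix

\section{Proofs for the FCLT}

This appendix proves Theorem~\ref{thm:fclt}, Theorem~\ref{thm:main} and the direct half of Theorem~\ref{thm:avg}.

\subsection{Main Proof}

Write $\Delta_m=\bx_{t_m}-x^*$ and $e_m=\Ltwo{\Delta_m}$. By induction on $t$, Assumptions~\ref{asmp:f} and~\ref{asmp:noise} make all iterates square integrable. We decompose \eqref{eq:v} as in \citet{li2021}, except that we separate the noise at $x^*$:
\begin{equation}\label{eq:decomp}
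v_m=\nabla f(\bx_{t_m})+\beps_m+\zeta_m+\delta_m .
\end{equation}
Here, with $t$ ranging over $t_m\le t<t_{m+1}$,
\begin{gather*}
\beps_m=\frac1{E_m}\sum_t\eps_t,\qquad
\delta_m=\frac1{E_m}\sum_{t,k}p_k\big[\nabla f_k(x^k_t;\xi^k_t)-\nabla f_k(\bx_{t_m};\xi^k_t)\big],\\
\zeta_m=\frac1{E_m}\sum_{t,k}p_k\big[\nabla f_k(\bx_{t_m};\xi^k_t)-\nabla f_k(x^*;\xi^k_t)\big]-\nabla f(\bx_{t_m}).
\end{gather*}
Both $\beps_m$ and $\zeta_m$ have mean zero given the samples of the earlier rounds. We use three lemmas, which are proved afterwards.

\begin{lem}[One round]\label{lem:round}
We have $\Ltwo{\zeta_m}\le Le_m/\sqrt{E_m}$. There is $\gamma_*>0$ such that $\gamma_m\le\gamma_*$ implies
\[
\Ltwo{\delta_m}\le C\gamma_m(1+e_m),\qquad e_{m+1}^2\le(1-\mu\gamma_m)e_m^2+C\big(\gamma_m^2/E_m+\gamma_m^3\big).
\]
\end{lem}

\begin{lem}[Invariance principle]\label{lem:donsker}
Let $w_m\ge0$ satisfy $V_T\to\infty$ and $V_{T+1}/V_T\to1$. Put $M_h=\sum_{m<h}w_m\beps_m$. Then $M_{h(r,T)}/\sqrt{V_T}\Rightarrow S^{1/2}\B_d(r)$.
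\end{lem}

\begin{lem}[One cycle]\label{lem:cycle}
Under the schedule of Algorithm~\ref{alg:cycle}, the following hold.
\begin{enumerate}
\item[(i)] $\Ltwo{X_j-x^*}\le C/(\kappa_jN_j)$, and $e_m\le C/N_j$ from $X_j$ until the end of cycle $j$.
\item[(ii)] For $m\in\MM_j$, $v_m=\nabla f(X_j)+\beps_m+\zeta_m+\delta_m'$ with $\Ltwo{\delta'_m}\le CN_j^{-2s}$.
\item[(iii)] $\Ltwo{\widehat v_{j,i}-\nabla f(y_{j,i})}\le C\sqrt{\kappa_j}\,N_j^{-s}$.
\item[(iv)] As $j\to\infty$, $(N_j(y_{j,i}-x^*))_{i\le q}\dto(Z_1+\dots+Z_i)_{i\le q}$, where the $Z_i$ are i.i.d.\ $\NM(0,S)$.
\end{enumerate}
\end{lem}

By Lemma~\ref{lem:donsker} and the symmetry of Brownian motion, it suffices in both cases to prove
\begin{equation}\label{eq:goal}
\max_{h\le T}\Big\|\sum_{m<h}w_m(z_m-x^*)+G^{-1}M_h\Big\|=o_\PB(\sqrt{V_T}).
\end{equation}
Parts 1--3 treat case (a), and Parts 4--7 treat case (b).

\paragraph{Part 1: The driving terms.}
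Assumption~\ref{asmp:slow} gives $\log V_T\le C+C\sum_{m<T}\gamma_m$, so $\sum_m\gamma_m=\infty$. For large $m$, Lemma~\ref{lem:round} gives $e_{m+1}^2\le(1-\mu\gamma_m)e_m^2+C\gamma_m^2$, and hence $e_m\to0$. Multiply this inequality by $a_m$ and use $a_m-a_{m-1}=o(w_m)$. For large $m$ we obtain
\[
a_me_{m+1}^2\le a_{m-1}e_m^2-\tfrac\mu2w_me_m^2+Cw_m\gamma_m .
\]
Summing and using Assumption~\ref{asmp:bias} shows that $\sum_{m<T}w_me_m^2=o(\sqrt{V_T})$.

Put $U_m=v_m-G\Delta_m$. Since $\|\nabla f(\bx_{t_m})-G\Delta_m\|\le C\|\Delta_m\|^2$,
\[
\EB\sum_{m<T}w_m\|U_m-\beps_m-\zeta_m\|\le C+C\sum_{m<T}w_m(e_m^2+\gamma_m)=o(\sqrt{V_T}).
\]
Let $k_m\to k$ be any convergent deterministic sequence of reals. The martingale $\sum_{m<h}w_m[(k_m-k)\beps_m+k_m\zeta_m]$ has, at $h=T$, second moment at most
\[
C\sum_{m<T}\frac{w_m^2}{E_m}\big[(k_m-k)^2+e_m^2\big]=o(V_T).
\]
Doob's inequality therefore yields
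\begin{equation}\label{eq:drive}
\max_{h\le T}\Big\|\sum_{m<h}k_mw_mU_m-kM_h\Big\|=o_\PB(\sqrt{V_T}).
\end{equation}

\paragraph{Part 2: Telescoping.}
Project onto a unit eigenvector of $G$ with eigenvalue $\lambda$, and keep the symbols $\Delta_m,U_m$ for the projections. Then $\Delta_{m+1}=(1-\lambda\gamma_m)\Delta_m-\gamma_mU_m$. So $u_m=a_{m-1}\Delta_m$ satisfies
\begin{equation}\label{eq:u}
u_{m+1}=(1-b_m)u_m-w_mU_m,\qquad 1-b_m:=\frac{a_m}{a_{m-1}}(1-\lambda\gamma_m),
\end{equation}
and $b_m\sim\lambda\gamma_m$. Choose $m_0$ such that $0<b_m<1$ for $m\ge m_0$. For these $m$ define
\[
c_m=\sum_{l\ge m}\gamma_l\prod_{i=m}^l(1-b_i)=\sum_{l\ge m}\frac{\gamma_l(1-b_l)}{b_l}\cdot b_l\prod_{i=m}^{l-1}(1-b_i).
\]
Since $\sum_lb_l=\infty$, this is a convex combination of the numbers $\gamma_l(1-b_l)/b_l$, $l\ge m$. Hence $c_m\to1/\lambda$. Also $c_m=(1-b_m)k_m$, where $k_m:=\gamma_m+c_{m+1}\to1/\lambda$. Multiply \eqref{eq:u} by $k_m$, note that $\gamma_mu_{m+1}=w_m\Delta_{m+1}$, and sum:
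\[
\sum_{m=m_0}^{h-1}w_m\Delta_{m+1}=c_{m_0}u_{m_0}-c_hu_h-\sum_{m=m_0}^{h-1}k_mw_mU_m .
\]
Any fixed number of initial terms is $o_\PB(\sqrt{V_T})$. By \eqref{eq:drive}, \eqref{eq:goal} follows once we show that $\max_{h\le T}|u_h|=o_\PB(\sqrt{V_T})$.

\paragraph{Part 3: Uniform negligibility of the boundary term.}
Let $Y_h=\sum_{m<h}w_mU_m$, and let
\[
\omega_T(\delta)=\max\{|Y_h-Y_j|: j\le h\le T,\ V_h-V_j\le\delta V_T\}.
\]
By \eqref{eq:drive} and Lemma~\ref{lem:donsker}, $Y_{h(\cdot,T)}/\sqrt{V_T}$ has a continuous weak limit. Thus $\max_{h\le T}|Y_h|=O_\PB(\sqrt{V_T})$, and $\omega_T(\delta)/\sqrt{V_T}\to0$ in probability when first $T\to\infty$ and then $\delta\to0$.

Fix $\delta\in(0,1)$ and $p\ge1$. By Assumption~\ref{asmp:slow}, there is $m_1\ge m_0$ with $1-b_m\le(V_m/V_{m+1})^p$ for $m\ge m_1$. For $m_1\le j\le h\le T$ put $\pi_j=\prod_{i=j}^{h-1}(1-b_i)\le(V_j/V_h)^p$. Solving \eqref{eq:u} and summing by parts gives
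\[
\pi_{m_1}u_{m_1}-u_h=\pi_{m_1}(Y_h-Y_{m_1})+\sum_{j=m_1}^{h-1}(\pi_{j+1}-\pi_j)(Y_h-Y_j).
\]
The right side is a convex combination of the $Y_h-Y_j$, in which the indices up to $j$ have total weight $\pi_{j+1}$. For large $T$, all increments $V_{j+1}-V_j$ with $j<T$ are at most $\delta V_T$. Then $V_h-V_j>2\delta V_T$ implies $V_{j+1}\le(1-\delta)V_h$, so these indices together have weight at most $(1-\delta)^p$. Therefore
\[
\max_{m_1\le h\le T}|u_h|\le|u_{m_1}|+\omega_T(2\delta)+2(1-\delta)^p\max_{h\le T}|Y_h|.
\]
Divide by $\sqrt{V_T}$, and let $T\to\infty$, then $p\to\infty$, then $\delta\to0$. This proves case (a).

\paragraph{Part 4: Counting samples and rounds.}
We turn to case (b). Write $N=N_J$, $\kappa=\kappa_J$ and $\hG=\hG_T$, and note that $\kappa\le\log_2N$. The first $T$ rounds include cycle $J$ and lie within cycles $1,\dots,J+1$. Hence $V_T=W_T\asymp N^{2s}$, and
\[
t_T-W_T\le\sum_{j\le J+1}\Big(\kappa_j^3N_j^2+q\kappa_j+q\lceil N_j^{2s}/\kappa_j\rceil\Big)=o(N^{2s}).
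\]
Every round of these cycles has length $o(N^{2s})$. So $t_{T+1}/t_T\to1$, and Lemma~\ref{lem:donsker} applies. Moreover,
\[
T\le\sum_{j\le J+1}(\kappa_j^2N_j+N_j+2q)=O(\kappa^2N)=O\big(\kappa^2t_T^{1/(2s)}\big).
\]
Given a budget $R(n)\gg n^{1/(2s)}$, let $R_j=\inf_{n\ge N_j^{2s}}R(n)/n^{1/(2s)}$, which increases to infinity. Set $\kappa_j=\kappa_{j-1}+1$ if $(\kappa_{j-1}+1)^3\le R_j$, and $\kappa_j=\kappa_{j-1}$ otherwise. Then $\kappa_j\to\infty$ and $\kappa_j^2=o(R_j)$, so the schedule respects $R$.

\paragraph{Part 5: The interpolation error.}
Let $F=P-Q$. Expand $F$ in the monomials of $N(x-x^*)$, and let $H$ be the sum of the norms of its $q$ coefficients. These coefficients solve a linear system. Its matrix is the Vandermonde matrix of the nodes $N(y_{J,i}-x^*)$, and its right side is
\[
F(y_{J,i})=[\widehat v_{J,i}-\nabla f(y_{J,i})]+[\nabla f(y_{J,i})-Q(y_{J,i})]=O_\PB(\sqrt\kappa\,N^{-s}),
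\]
by \eqref{eq:taylor} and Lemma~\ref{lem:cycle}(iii), (iv).

The Vandermonde determinant is a nonzero polynomial in the nodes, because the monomials are linearly independent functions. Since $S\succ0$, the limit in Lemma~\ref{lem:cycle}(iv) has a density on $\RB^{dq}$, so the limiting determinant is almost surely nonzero. Hence the matrix is invertible with probability tending to one, and its inverse is $O_\PB(1)$. We conclude that
\begin{equation}\label{eq:H}
H=O_\PB(\sqrt\kappa\,N^{-s}).
\end{equation}
From the definition of $H$ we have $\|P(x^*)\|=\|F(x^*)\|\le H$ and, for every $x$,
\begin{equation}\label{eq:F}
\|F(x)-F(x^*)\|\le H\big[N\|x-x^*\|+(N\|x-x^*\|)^{s-1}\big].
\end{equation}
On the ball $\mathcal B=\{x:\|x-x^*\|\le1/N\}$,
\begin{equation}\label{eq:tau}
\tau:=\sup_{x\in\mathcal B}\|\nabla P(x)-G\|\le C/N+CNH=O_\PB(\sqrt\kappa/N).
\end{equation}

\paragraph{Part 6: The approximate root.}
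With probability tending to one, $X_J\in\mathcal B$, $\tau\le\mu/8$ and $H\le\mu/(4N)$. On this event $\|\hG-G\|\le\tau$ and $\|\hG^{-1}\|\le2/\mu$. In particular, $\hG\to G$ in probability.

Put $\Psi(y)=y-\hG^{-1}P(y)$, $x^\circ=x^*-\hG^{-1}F(x^*)$ and $\tau'=4\tau/\mu\le1/2$. For $y\in\mathcal B$, \eqref{eq:tau} gives $\|P(y)-P(x^*)-\hG(y-x^*)\|\le2\tau\|y-x^*\|$. Hence
\[
\|\Psi(y)-x^\circ\|\le\tau'\|y-x^*\|,\qquad \|x^\circ-x^*\|\le2H/\mu\le1/(2N).
\]
So $\Psi$ maps $\mathcal B$ into itself, and $\|\Psi(y)-x^\circ\|\le\tau'(\|y-x^\circ\|+2H/\mu)$. After $s$ iterations,
\begin{equation}\label{eq:root}
\|\widetilde x-x^\circ\|\le\frac{2(\tau')^s}N+\frac{4\tau'H}\mu=O_\PB(\kappa^{s/2}N^{-s-1})=o_\PB(N^{-s}).
\end{equation}

\paragraph{Part 7: Summing the corrected path.}
For $m\in\MM_j$, \eqref{eq:z} and Lemma~\ref{lem:cycle}(ii) give the identity
\[
z_m-x^*+\hG^{-1}\beps_m=(\widetilde x-x^\circ)-\hG^{-1}\Big\{\zeta_m+\delta_m'+[\nabla f(X_j)-Q(X_j)]-[F(X_j)-F(x^*)]\Big\}.
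\]
The interpolation error enters only through a difference, which is why the shorter reading rounds are accurate enough. We show that the weighted partial sums of each term on the right are $o_\PB(N^s)$, uniformly in $h\le T$.

The first term contributes at most $W_T\|\widetilde x-x^\circ\|=o_\PB(N^s)$, by \eqref{eq:root}. The martingale $\sum_mw_m\zeta_m$ has second moment at most $C\sum_{j\le J+1}N_j^{2s-2}$, so its maximum is $O_\PB(N^{s-1})$. Next, $\EB\sum_{m<T}w_m\|\delta'_m\|\le C(J+1)$.

For the last two terms, let $\Gamma_p=\sum_{j\le J+1}N_j^{2s}\|X_j-x^*\|^p$ for $1\le p\le s$. Bound the $\ell_p$ norm by the $\ell_1$ norm and apply Lemma~\ref{lem:cycle}(i):
\[
\EB\,\Gamma_p^{1/p}\le\sum_{j\le J+1}N_j^{2s/p}\,\EB\|X_j-x^*\|\le C\sum_{j\le J+1}\frac{N_j^{2s/p-1}}{\kappa_j}\le C\,\frac{N^{2s/p-1}}{\kappa}.
\]
The last step uses $2s/p-1\ge1$ and $\kappa/\kappa_j\le1+|J-j|$. Thus $\Gamma_p=O_\PB(N^{2s-p}\kappa^{-p})$. By \eqref{eq:taylor}, the Taylor remainders contribute at most $L'\Gamma_s=O_\PB(N^s/\kappa^s)$. By \eqref{eq:H} and \eqref{eq:F}, the interpolation errors contribute at most
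\[
H\big(N\Gamma_1+N^{s-1}\Gamma_{s-1}\big)=O_\PB(N^s/\sqrt\kappa).
\]
Both are $o_\PB(N^s)$ because $\kappa\to\infty$. Finally, $\hG^{-1}\to G^{-1}$ in probability and $\max_{h\le T}\|M_h\|=O_\PB(N^s)$. Since $\sqrt{V_T}\asymp N^s$, this proves \eqref{eq:goal} in case (b). \qed

\subsection{Proof of Lemma~\ref{lem:round}}

Given the earlier rounds, $\zeta_m$ is a mean of $E_m$ i.i.d.\ centered vectors with second moment at most $L^2\|\Delta_m\|^2$. This gives the first claim.

Let $\sigma=\max_k\Ltwo{\nabla f_k(x^*;\xi)}$, and let $D_m$ be the maximum of $\Ltwo{x^k_t-\bx_{t_m}}$ over $k$ and $t_m\le t<t_{m+1}$. Each stochastic gradient of the round has $L_2$ norm at most $\sigma+Le_m+LD_m$. Hence $D_m\le\gamma_m(\sigma+Le_m+LD_m)$. For $\gamma_m\le1/(2L)$ it follows that $\Ltwo{\delta_m}\le LD_m\le2L\gamma_m(\sigma+Le_m)$.

Strong convexity and \eqref{eq:decomp} now give
\[
\EB\langle\Delta_m,v_m\rangle\ge\mu e_m^2-C\gamma_me_m(1+e_m),\qquad \EB\|v_m\|^2\le C\big(e_m^2+E_m^{-1}+\gamma_m^2\big).
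\]
Since $\Delta_{m+1}=\Delta_m-\gamma_mv_m$,
\[
e_{m+1}^2\le(1-2\mu\gamma_m+C\gamma_m^2)e_m^2+C\gamma_m^2e_m+C\gamma_m^2/E_m+C\gamma_m^4 .
\]
Use $C\gamma_m^2e_m\le\frac\mu2\gamma_me_m^2+\frac{C^2}{2\mu}\gamma_m^3$, and take $\gamma_*$ small enough. \qed

\subsection{Proof of Lemma~\ref{lem:donsker}}

We use the functional Lindeberg--Feller theorem \citep[Theorem VIII.3.33]{jacod}. It states that the partial-sum process of a row-wise independent centered array converges to $S^{1/2}\B_d$, provided its covariance at each time $r$ tends to $rS$ and the Lindeberg condition holds.

The hypotheses give $\epsilon_T:=\max_{m<T}(V_{m+1}-V_m)/V_T\to0$. So the covariance at time $r$, which is $SV_{h(r,T)}/V_T$, tends to $rS$. In round $m$, each $\eps_t$ has coefficient $w_m/(E_m\sqrt{V_T})$. The squares of these coefficients sum to one and are at most $\epsilon_T$. The Lindeberg sum at level $\delta$ is therefore at most $\EB[\|\eps_0\|^2\mathbf 1\{\|\eps_0\|^2>\delta^2/\epsilon_T\}]$, which tends to zero. \qed

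\subsection{Proof of Lemma~\ref{lem:cycle}}

It suffices to consider large $j$. Write $N=N_j$ and $\kappa=\kappa_j\le j$. The effective step size is $1/(\kappa N)$ in an approach round and $\sqrt\kappa/N$ in a kick. The effective step sizes of all measurement and reading rounds of the cycle sum to at most $(q+1)N^{-2s}$. So Lemma~\ref{lem:round} applies to every round.

(i) Put $A_j=\Ltwo{X_j-x^*}^2$. By Lemma~\ref{lem:round}, the rounds after $X_j$ in cycle $j$ increase $e_m^2$ by at most $C(N^{-2}+\kappa^{3/2}N^{-3})\le CN^{-2}$ in total. In an approach round $1/E_m=\gamma_m$, so $e_{m+1}^2\le(1-\mu\gamma_m)e_m^2+C\gamma_m^3$. The effective step sizes of the approach sum to $\kappa$. Hence
\[
A_j\le e^{-\mu\kappa}(A_{j-1}+CN^{-2})+C(\kappa N)^{-2}.
\]
Since $N_j^2=4N_{j-1}^2$ and eventually $4e^{-\mu\kappa_j}\le1/2$, the sequence $N_j^2A_j$ is bounded. Substituting this back gives $A_j\le C(e^{-\mu\kappa}+\kappa^{-2})N^{-2}\le C(\kappa N)^{-2}$. Both claims follow.

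(ii) By (i) and \eqref{eq:decomp}, $\Ltwo{v_m}\le C$ in all rounds after $X_j$ in the cycle. So $\Ltwo{\bx_{t_m}-X_j}\le CN^{-2s}$ for $m\in\MM_j$. Take $\delta_m'=\delta_m+\nabla f(\bx_{t_m})-\nabla f(X_j)$.

(iii) In a reading round, $\Ltwo{\beps_m+\zeta_m}\le C/\sqrt{E_m}\le C\sqrt\kappa\,N^{-s}$ and $\Ltwo{\delta_m}\le CN^{-2s}$.

(iv) The vector $N(y_{j,i}-x^*)$ is the sum of $N(X_j-x^*)$ and of the terms $-N\gamma_mv_m$ from the intervening rounds. The first summand tends to zero in $L_2$, and so does the total from the measurement and reading rounds. A kick contributes $-\sqrt\kappa\,v_m$, and
\[
\Ltwo{\sqrt\kappa\,(v_m-\beps_m)}\le C\sqrt\kappa\,(e_m+\gamma_m)\le C\kappa/N\to0 .
\]
The vectors $-\sqrt\kappa\,\beps_m$ of the $q$ kicks are independent normalized sums of $\kappa$ i.i.d.\ terms. Since $\kappa\to\infty$, the central limit theorem finishes the proof. \qed

\section{Proofs for the Lower Bounds}

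\subsection{Proof of Theorem~\ref{thm:lower}}

We first make some reductions. Multiplying all losses by a constant is equivalent to multiplying all step sizes by it, and leaves $x^*$ and $\Sigma$ unchanged. So we may assume $\eta_m\le1/4$. It is enough to treat $d=1$ and $K=2$. Indeed, the second client below can be split into identical copies. Extra coordinates can be given a fixed quadratic loss with independent Gaussian noise, and then they act only as external randomization. By translation, we take $\bx_0=1$.

For a function $g:\RB\to[0,1]$ with $|g'|\le1/2$, let problem $g$ be given by $p_1=p_2=1/2$ and
\[
\nabla f_1(x;\xi)=x-1+g(x)+\xi,\quad \xi\sim\NM(0,1),\qquad \nabla f_2(x;\xi)=3x+1 .
\]
Then $\nabla f(x)=2x+g(x)/2$. Each $g$ used below attains its maximum $c$ at the point $-c/4$. Consequently $x^*=-c/4$, $G=2$, $S=1/4$ and $\Sigma=1/16$.

\begin{lem}[The gap]\label{lem:gap}
Let $g\equiv c\in[0,1]$, and consider any schedule with $T\ge1$ rounds and $\eta_m\le1/4$. Put $\rho_T=1/(2560T)$.
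\begin{enumerate}
\item[(a)] Every deterministic convex combination $Y$ of $\Delta_0,\dots,\Delta_T$ is Gaussian, possibly degenerate, with $\EB Y\ge0$ and $\EB Y+\Var\,Y\ge1/(320T)$.
\item[(b)] For all $t<t_T$ and $r>0$, we have $\PB(x^1_t\ge x^*+\rho_T)\ge1/7$ and $\PB(|x^1_t-x^*|<r)\le2r/\rho_T$.
\end{enumerate}
\end{lem}

Let $\PB^n_g$ be the law of the transcript for problem $g$ and sample size $n$. The query points and the gradients of client 2 are functions of the past transcript, and these functions do not depend on $g$. Given the past, a gradient of client 1 is Gaussian with unit variance. The chain rule for relative entropy gives
\begin{equation}\label{eq:KL}
\KL(\PB^n_g\,\|\,\PB^n_{\tilde g})=\frac12\sum_{t<t_{T_n}}\EB_g\big[(g-\tilde g)^2(x^1_t)\big].
\end{equation}
Fix a smooth $\psi:\RB\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Note that $\|\psi'\|_\infty\ge2$.

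\paragraph{Proof of (i).}
Suppose $T_n\le\Lambda n^{1/(2s)}$ for all $n$ in an infinite set $\mathcal A$. Assume, for a contradiction, that $\hx_n$ is efficient on every problem of the stated type.

We construct smooth functions $g_j$ and open intervals $I_j$ such that $g_j$ equals its maximum $c_j$ on $I_j$, and $x_j^*:=-c_j/4\in I_j$. Start with $g_0=0$, $I_0=\RB$ and $\lambda_0=1$. Given $g_j$, choose $n_{j+1}\in\mathcal A$ and set
\[
\lambda_{j+1}=n_{j+1}^{-1/2},\qquad r_{j+1}=\frac{n_{j+1}^{-1/(2s)}}{2560\Lambda},\qquad g_{j+1}(x)=g_j(x)+\lambda_{j+1}\,\psi\Big(\frac{x-x_j^*}{r_{j+1}}\Big),
\]
and $I_{j+1}=\{x:|x-x_j^*|<r_{j+1}/2\}$. We take $n_{j+1}$ so large that three conditions hold.
\begin{enumerate}
\item $[x_j^*-r_{j+1},x_j^*+r_{j+1}]\subset I_j$.
\item $\lambda_{j+1}\|\psi'\|_\infty\le r_{j+1}/2$ and $\lambda_{j+1}\le2^{-j-1}\lambda_j$.
\item Under problem $g_j$, the law of $\Theta_j:=4\sqrt{n_{j+1}}\,(\hx_{n_{j+1}}-x_j^*)$ is within $1/(j+1)$ of $\NM(0,1)$ in the L\'evy metric.
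\end{enumerate}
The second is possible because $s\ge2$, and the third because $\hx_n$ is efficient on $g_j$. Then $c_{j+1}=c_j+\lambda_{j+1}\le1$ and $x_{j+1}^*=x_j^*-\lambda_{j+1}/4\in I_{j+1}$.

All derivatives of the $(j+1)$-th bump vanish outside $I_j\setminus I_{j+1}$, and these sets are disjoint. Hence $|g_j'|\le1/2$ for every $j$, and the construction can be continued. The $i$-th derivative of that bump is $O(r_{j+1}^{s-i})$, and the $r_j$ decrease geometrically. So $g_j$ and its first $s-1$ derivatives converge uniformly, while the $s$-th derivatives stay uniformly bounded. The limit $g_\infty$ therefore defines a problem of the stated type. With $c_\infty=\lim_jc_j$, the point $x^*_\infty=-c_\infty/4$ lies in the closure of every $I_j$. Thus $g_\infty$ attains its maximum $c_\infty$ there.

Now compare $g_j$ and $g_\infty$ at $n=n_{j+1}$. Their difference lies between $0$ and $c_\infty-c_j=(1+o(1))n^{-1/2}$, and it vanishes on $[x_j^*+r_{j+1},\infty)$. Run problem $g_j$ and the problem with $g\equiv c_j$ on the same noise. They have the same minimizer $x_j^*$. The update of client 1 is
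\[
x\mapsto(1-\eta)x+\eta\big(1-g(x)-\xi\big),
\]
and $g_j\le c_j$. The update of client 2 and the averaging step are increasing maps. By induction, every iterate of the first run is at least the corresponding iterate of the second. Since $r_{j+1}\le\rho_{T_n}$, Lemma~\ref{lem:gap}(b) shows that under $g_j$ each $x_t^1$ lies in $[x_j^*+r_{j+1},\infty)$ with probability at least $1/7$. By \eqref{eq:KL},
\[
\limsup_{j\to\infty}\KL\big(\PB^{n_{j+1}}_{g_j}\,\|\,\PB^{n_{j+1}}_{g_\infty}\big)\le\frac12\cdot\frac67=\frac37 .
\]

On the other hand, the law of $\Theta_j$ under $g_j$ tends to $\NM(0,1)$. Under $g_\infty$, efficiency gives
\[
\Theta_j=4\sqrt{n_{j+1}}\,(\hx_{n_{j+1}}-x^*_\infty)-\sqrt{n_{j+1}}\,(c_\infty-c_j)\dto\NM(-1,1).
\]
Relative entropy does not increase under a randomized map, and it is jointly lower semicontinuous for weak convergence \citep[Lemma 1.4.3]{dupuis}. So the limit superior above is at least $\KL(\NM(0,1)\,\|\,\NM(-1,1))=1/2$. This is a contradiction.

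\paragraph{Proof of (ii).}
Let $r=(\rho_{T_n}/(4n))^{1/(2s+1)}$, and compare $g=0$ with $\tilde g(x)=r^s\psi(x/r)$. For large $n$ both problems are of the stated type with uniform constants, and their minimizers are $r^s/4$ apart. By \eqref{eq:KL} and Lemma~\ref{lem:gap}(b), the relative entropy is at most $nr^{2s+1}/\rho_{T_n}=1/4$. Pinsker's inequality bounds the total variation distance by $8^{-1/2}<0.4$. Hence the probabilities of $\{|\hx_n-x^*|\ge r^s/8\}$ under the two problems sum to at least $0.6$.

\paragraph{Proof of (iii).}
Take $g=0$. The error $Y$ of a convex combination is Gaussian. So efficiency implies $\EB Y=o(n^{-1/2})$ and $\Var\,Y=O(1/n)$. Lemma~\ref{lem:gap}(a) then gives $1/T_n=o(n^{-1/2})$. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

Put $c'=1-3c/4\ge1/4$. In the coordinate $y=x-x^*$, the two stochastic gradients are $y-c'+\xi$ and $3y+c'$. Consider a round with parameters $(E,\eta)$, and write $\theta=1-\eta\ge3/4$. Then
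\begin{equation}\label{eq:linear}
\Delta_{m+1}=(1-\alpha_m)\Delta_m+c'\beta_m+\Xi_m,
\end{equation}
where the $\Xi_m$ are independent centered Gaussian variables and
\[
\alpha_m=1-\frac{\theta^E+(1-3\eta)^E}2\in(0,1),\qquad \beta_m=\frac\eta2\sum_{i<E}\big[\theta^i-(1-3\eta)^i\big]\ge0 .
\]
We have $1-(1-3\eta)^E=3\eta\sum_{i<E}(1-3\eta)^i\le3(1-\theta^E)$, so $\alpha_m\le2(1-\theta^E)$. If $E\ge2$, then $1-\theta^{E-1}\ge(1-\theta^E)/2$. Together with $0\le1-3\eta\le\theta^2$, this gives
\begin{equation}\label{eq:beta}
\beta_m\ge\frac\eta2\sum_{i<E}(\theta^i-\theta^{2i})=\frac{\theta(1-\theta^E)(1-\theta^{E-1})}{2(1+\theta)}\ge\frac3{28}(1-\theta^E)^2\ge\frac{\alpha_m^2}{40}.
\end{equation}
If $E=1$, then $\alpha_m=2\eta$ and $\Var\,\Xi_m=\eta^2/4=\alpha_m^2/16$. So each round pays for its contraction in either bias or variance.

(a) Unrolling \eqref{eq:linear} gives
\[
Y=\chi\Delta_0+\sum_{m<T}\chi_m(c'\beta_m+\Xi_m),\qquad \chi,\chi_m\in[0,1],\qquad \chi+\sum_{m<T}\chi_m\alpha_m=1 .
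\]
This holds for each $\Delta_l$ by telescoping, and it is preserved by convex combinations. Since $\Delta_0\ge1$, we get $\EB Y\ge0$. By the two cases above and the Cauchy--Schwarz inequality,
\[
\EB Y+\Var\,Y\ge\frac1{160}\Big[\chi^2+\sum_{m<T}(\chi_m\alpha_m)^2\Big]\ge\frac1{160(T+1)}\ge\frac1{320T}.
\]

(b) Let $t=t_m+i$ with $0\le i<E_m$. Then $Y=x^1_t-x^*$ equals $\theta^i\Delta_m+(1-\theta^i)c'$ plus an independent centered Gaussian variable, so $\EB Y\ge0$. If $\theta^i\le1/2$, then $\EB Y\ge1/8$. Otherwise (a) gives $\EB Y+\Var\,Y\ge1/(1280T)=2\rho_T$. Since $\rho_T\le1$, in both cases the mean or the standard deviation of $Y$ is at least $\rho_T$. Therefore $\PB(Y\ge\rho_T)\ge1-\Phi(1)>1/7$.

The second bound is trivial for $r>\rho_T/2$, so let $r\le\rho_T/2$. If the standard deviation is at least $\rho_T$, the density of $Y$ is at most $1/\rho_T$. If the mean is at least $\rho_T$, then either $Y$ is constant and the probability is zero, or its density on $(-r,r)$ is at most
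\[
\sup_{\sigma>0}\frac{e^{-\rho_T^2/(8\sigma^2)}}{\sigma\sqrt{2\pi}}=\frac2{\rho_T\sqrt{2\pi e}}\le\frac1{\rho_T}.
\]
This proves (b). \qed

\subsection{Proof of the Converse in Theorem~\ref{thm:avg}}

Assumptions~\ref{asmp:slow} and~\ref{asmp:bias} are unaffected by rescaling the step sizes, so we may again take $\eta_m\le1/4$ and use the problem $g=0$. Suppose the limit law holds. Put
\[
\bar u_m=a_{m-1}\EB\Delta_m\ge0,\qquad \bar Z_h=\sum_{m<h}w_m\EB\Delta_{m+1}=\sum_{m<h}\gamma_m\bar u_{m+1}.
\]
The normalized error is Gaussian with mean $\bar Z_T/\sqrt{V_T}$, so $\bar Z_T=o(\sqrt{V_T})$.

In \eqref{eq:linear} we have $c'=1$ and $\alpha_m\sim2\gamma_m$. By \eqref{eq:beta}, $\beta_m\ge\gamma_m^2/20$ for large $m$. With $a_m/a_{m-1}=1+o(\gamma_m)$, this yields $(1+3\gamma_m)\bar u_{m+1}\ge\bar u_m+w_m\gamma_m/20$ for large $m$. Summing gives
\[
\frac1{20}\sum_{m<h}w_m\gamma_m\le C+\bar u_h+3\bar Z_h .
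\]
Let $T'$ be the least integer with $\sum_{m=T}^{T'-1}\gamma_m\ge1$. Assumption~\ref{asmp:slow} gives $V_{T'}\sim V_T$. Some $h\in(T,T']$ has $\bar u_h\le\bar Z_{T'}$. Using this $h$, we find $\sum_{m<T}w_m\gamma_m\le C+80\bar Z_{T'}=o(\sqrt{V_T})$, which is Assumption~\ref{asmp:bias}. \qed

\section{Proof of Proposition~\ref{prop:schedules}}

(i) The condition $\gamma_m-\gamma_{m+1}=o(\gamma_m^2)$ gives $a_m/a_{m-1}=\gamma_{m-1}/\gamma_m=1+o(\gamma_m)$. It also gives $1/\gamma_{m+1}-1/\gamma_m\to0$, so $m\gamma_m\to\infty$. For bounded or non-decreasing $E_m$, we have $V_{m+1}/V_m-1=O(1/m)=o(\gamma_m)$. Finally, $V_T\ge T^2/t_T$. So the second limit in \eqref{eq:old} implies Assumption~\ref{asmp:bias} and $V_T\to\infty$.

(ii) In both cases the two ratios in Assumption~\ref{asmp:slow} are $1+O(1/m)$, and $\gamma_m\asymp m^{-\alpha}\gg1/m$. For $w_m\equiv1$, the bias sum has order $T^{1-\alpha}$ and $V_T\asymp T^{1-\beta}$. For $w_m=E_m$, it has order $T^{1+\beta-\alpha}$ and $V_T\asymp T^{1+\beta}$. Either way, Assumption~\ref{asmp:bias} is equivalent to $\alpha>(1+\beta)/2$.

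(iii) For $t\ge1$ define
\[
\ell_0(t)=\max\Big\{1,\ \inf_{n\ge t}\frac{R(n)}{\sqrt n}\Big\}^{1/3},\qquad \ell(t)=\inf_{1\le t'\le t}\ell_0(t')\,(t/t')^{1/8}.
\]
Then $1\le\ell\le\ell_0$, the function $\ell$ is non-decreasing and unbounded, and $\ell(t)t^{-1/8}$ is non-increasing. Take $E_0=\eta_0=1$ and, for $m\ge1$,
\[
E_m=\big\lceil\sqrt{t_m}/\ell(t_m)^2\big\rceil,\qquad \eta_m=\ell(t_m)/t_m .
\]
The step sizes are bounded, $E_m$ is non-decreasing and unbounded, $E_m\le t_m$, and $t_{m+1}/t_m\to1$. Also $\gamma_m\sim1/(\ell(t_m)\sqrt{t_m})$.

Here $V_m=t_m$ and $a_m=1/\eta_m$. Assumption~\ref{asmp:slow} follows from
\[
\frac{t_{m+1}}{t_m}=1+\frac{\gamma_m}{\ell(t_m)},\qquad 1\le\frac{\eta_{m-1}}{\eta_m}\le\frac{t_m}{t_{m-1}}\le1+\frac{2\gamma_m}{\ell(t_m)}\qquad(m\ge2).
\]
Since $t_{m+1}\le2t_m$, we have $\sum_{1\le m<T}E_m/\sqrt{t_m}\le3\sqrt{t_T}$. Together with $\gamma_m\sqrt{t_m}\to0$, this gives Assumption~\ref{asmp:bias}. Each term of that sum is at least $\ell(t_T)^{-2}$. So $t_T\le n$ implies $T\le1+3\ell_0(n)^2\sqrt n=o(R(n))$. \qed

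\section{Proof for the Plug-in Method, Theorem~\ref{thm:plugin}}

The consistency of $\hG_T$ was shown in Part 6 of the main proof. Write $N=N_J$ and $E=N^{2s-1}$. A sample covariance is invariant under a common shift. So $\hS_T$ is the sample covariance of the $N$ vectors
\[
\sqrt E\,\big(v_m-\nabla f(X_J)\big)=\sqrt E\,\beps_m+\sqrt E\,(\zeta_m+\delta_m'),\qquad m\in\MM_J .
\]
By Lemmas~\ref{lem:round} and~\ref{lem:cycle}, the last term has $L_2$ norm at most $C/N$. By the Cauchy--Schwarz inequality, dropping it changes $\hS_T$ by $O(1/N)$ in $L_1$.

The vectors $\sqrt E\,\beps_m$ are i.i.d.\ within the cycle, with mean zero and covariance $S$, so their sample mean tends to zero. They converge in law to $\NM(0,S)$ and have the same second moment as this limit. Their squared norms are therefore uniformly integrable over $J$. The weak law of large numbers for uniformly integrable arrays gives $N^{-1}\sum_{m\in\MM_J}E\,\beps_m\beps_m^\top\to S$ in probability. Hence $\hS_T\to S$ in probability. \qed

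\end{document}
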